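\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\fD}{\mathfrak D}
\newcommand{\bn}{\mathbf n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sdet}{Sdet}
\DeclareMathOperator{\Qdet}{Qdet}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[A left Mar\v cenko--Pastur law]{A Mar\v cenko--Pastur Law for the Left Eigenvalues of Gaussian Quaternion Sample Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

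\begin{abstract}
Let $X_n$ be a $p\times n$ matrix of independent standard Gaussian quaternions, let $S_n=n^{-1}X_nX_n^*$, and let $p/n\to y\in(0,\infty)$. We study the left eigenvalues of $S_n$, that is, the quaternions $\lambda$ for which $S_n-\lambda I$ is singular. Although $S_n$ is Hermitian, almost all of them are non-real. For $y\ne1$ their counting measure, divided by $p^2$, converges weakly in probability to an explicit density on a four-dimensional body of revolution. In particular their number, divided by $p^2$, tends in probability to $1/8$ if $y<1$ and to $(3y-2)/(8y^3)$ if $y>1$. For $y=1$ we prove the convergence away from the origin.

{\bf Keywords:} Quaternion matrices, Left eigenvalues, Sample covariance matrix, Kac--Rice formula.
\end{abstract}

\maketitle

\section{Introduction}

Because quaternions do not commute, a quaternion matrix $A$ has two spectra. A quaternion $\lambda$ is a \emph{right} eigenvalue if $Av=v\lambda$ for some $v\neq0$, and a \emph{left} eigenvalue if $Av=\lambda v$ for some $v\ne0$. The right spectrum reduces to complex linear algebra, but the left spectrum does not. That it is never empty was proved only in 1985, by Wood \cite{Wo}, with a homotopy argument. Its size is one of the questions in Zhang's survey \cite{Zh}. A $2\times2$ matrix has one, two or infinitely many left eigenvalues \cite{HS}. See \cite{MP1} for order three and \cite{Se} for recent numerical work. The problem remains for Hermitian matrices. Their real left eigenvalues are their right eigenvalues, but there may be non-real ones too; see \cite{MPT}.

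Random matrix theory has mostly dealt with the right spectrum. Li, Bai and Hu \cite{LBH} extended the Mar\v cenko--Pastur (M-P) law \cite{MP} to the right eigenvalues of quaternion sample covariance matrices under a Lindeberg condition. Benaych-Georges and Chapon \cite{BC} treated the right eigenvalues of non-Hermitian Gaussian matrices. The limit in \cite{LBH} is the same as for real or complex data, so it does not see noncommutativity.

In this paper we find the limit of the left spectrum in the Gaussian case. We know of no earlier limit theorem for the left spectrum of a random Hermitian matrix.

We first fix some notation. Let $e_0=1,e_1,e_2,e_3$ be the usual basis of $\HH\cong\R^4$. For $h\in\HH$ we also write $h$ for the matrix $hI$. A \emph{standard Gaussian quaternion} has four independent $N(0,1/4)$ components. Let $\psi(A)$ be the $2p\times2p$ complex form of a $p\times p$ quaternion matrix $A$. Put $\Sdet A=\det\psi(A)$, which is the product of the squared singular values of $A$. The left spectrum is
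$$\sigma_l(A)=\{\lambda\in\HH:\Sdet(\lambda-A)=0\}.$$
Write $\lambda=t+\mu$ with $t$ real and $\mu$ purely imaginary, and put $\eta=|\mu|$. Define
$$D=\Big\{\lambda:\ t>0,\ \eta>0,\ \big(|\lambda|^2+(1-y)t\big)^2<4t^3\Big\}$$
and
\begin{equation}\label{f}
f(\lambda)=\frac{\big[4t^3-(|\lambda|^2+(1-y)t)^2\big]^{3/2}}{32\pi^2y^3\,t^6\,\eta}\quad(\lambda\in D),\qquad f=0\ \text{ off }D.
\end{equation}

\begin{thm}\label{main}
Let $X_n$ be a $p\times n$ matrix of independent standard Gaussian quaternions, let $S_n=n^{-1}X_nX_n^*$, and suppose that $p/n\to y\in(0,\infty)$. Then $\sigma_l(S_n)$ is almost surely finite. Let $g:\HH\to\R$ be bounded and continuous. If $y=1$, assume also that $g$ vanishes near $0$. Then
$$\E\,\bigg|\frac1{p^2}\sum_{\lambda\in\sigma_l(S_n)}g(\lambda)-\int_{\HH}g(\lambda)f(\lambda)\,d\lambda\bigg|\to0 .$$
In particular, if $y\neq1$, then in $L^1$
$$\frac{\#\sigma_l(S_n)}{p^2}\to c_y=\begin{cases}1/8,&y<1,\\ (3y-2)/(8y^3),&y>1,\end{cases}$$
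and the empirical distribution of the left eigenvalues converges weakly, in probability, to the law with density $f/c_y$.
\end{thm}

\begin{remark}
Let $\varrho$ be the M-P density. Then $\eta f(t+\mu)\to\frac\pi4\varrho(t)^3$ as $\eta\to0$, for $t>0$. So the M-P law can be read from the singularity of $f$ on the real axis. The real eigenvalues themselves, at most $p$ in number, are a vanishing fraction of the left spectrum.
\end{remark}

\begin{remark}
The hypotheses of \cite{LBH} alone cannot imply such a theorem. They allow real entries, and a real symmetric matrix has only real left eigenvalues. We do not treat non-Gaussian entries. For $y=1$ we do not exclude extra mass at the origin.
\end{remark}

We count eigenvalues by a Kac--Rice formula in which the eigenvector is an integration variable, in the tradition of \cite{EKS,Fy}. Mean numbers of degeneracies in other matrix families were studied in \cite{WA,BKL}. Averages of determinants are turned into integrals of fixed dimension, as in \cite{BH,FR}. To pass from the mean to convergence in probability we use a second moment, as Subag \cite{Su} did for critical points, after discarding unstable zeros in the spirit of \cite{NS}. The second moment factorizes because three different determinants turn out to be equal. Supersymmetry \cite{Ef} suggests such a cancellation, and we verify it directly.

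Section 2 evaluates the averages of determinants, using the Type-I matrices that also underlie \cite{LBH}. Section 3 proves Theorem \ref{main}. The standard results that we quote are in Section 4.

\section{Preliminaries}

In Sections 2 and 3 we write $S,X$ for $S_n,X_n$, and $y$ inside formulas means $p/n$. This is harmless, since the estimates on compact subsets of $D$ are locally uniform in $y$. For $t,\eta>0$ put
\begin{gather*}
a=\sqrt t,\qquad \nu=\mu/a,\qquad N=|\nu|^2,\qquad L=t+N=|\lambda|^2/t,\\
w=\frac{L+1-y}{2a},\qquad \varphi=L-1-y+y\log y-(1-y)\log t .
\end{gather*}
Then $\lambda\in D$ if and only if $|w|<1$. In that case put
$$m=\sqrt{1-w^2},\qquad \omega=w+im,\qquad \Omega=\diag(\omega,\bar\omega),\qquad \xi=a\bar\omega-1 .$$
One checks that
\begin{equation}\label{xi}
|\xi|^2=y-N,\quad 2\re\xi=L-1-y,\quad |1+\xi|=a,\quad f=\frac{m^3}{4\pi^2y^3a^3\eta}.
\end{equation}
For $\lambda_1,\lambda_2\in D$, regard $\nu_1,\nu_2$ as vectors of $\R^3$. Put $s=\nu_1\cdot\nu_2$, $s_\perp=|\nu_1\times\nu_2|^2=N_1N_2-s^2$, and
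\begin{equation}\label{D}
\begin{aligned}
\fD&=y^{-4}\big(|y-\xi_1\bar\xi_2|^2-s^2\big)\big(|y-\xi_1\xi_2|^2-s^2\big)\\
&=y^{-4}\big(y|\xi_1-\xi_2|^2+s_\perp\big)\big(y|\xi_1-\bar\xi_2|^2+s_\perp\big).
\end{aligned}
\end{equation}
This quantity is symmetric in $\lambda_1,\lambda_2$ and unchanged if either point is conjugated. It is positive when $t_1\ne t_2$.

We use matrices $T=\sum_be_bT_b$ with $T_b\in M_q(\C)$, where the complex unit $i$ commutes with the $e_b$. The map $\psi$ identifies them with $M_{2q}(\C)$, and we keep the notation $\Sdet T=\det\psi(T)$. We call $T_0$ the scalar part of $T$. Put $T^*=\sum\bar e_bT_b^*$, $T^\sharp=\sum\bar e_bT_b^{\mathsf T}$ and $\|T\|^2=\sum\tr T_b^*T_b$.

\begin{definition}
The matrix $T$ is of Type I if $T^\sharp=T$. This is the structure of $\psi(T)$ given that name in \cite{LBH}. With $\mathsf E=\psi(e_2I)$, the matrix $\mathsf E\psi(T)$ is then antisymmetric. We put $\Qdet T=\mathrm{Pf}(\mathsf E\psi(T))/\mathrm{Pf}\,\mathsf E$, so that $(\Qdet T)^2=\det\psi(T)$.
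\end{definition}

Let $\sigma=\left(\begin{smallmatrix}0&-i\\ i&0\end{smallmatrix}\right)$ and $P=\diag(1,-1)$. For any $M$, the matrix
$$\widehat M=\tfrac12(M+M^\sharp)\otimes I_2+\tfrac12(M-M^\sharp)\otimes\sigma$$
is of Type I. In a suitable eigenbasis $(+,-)$ of $\sigma$ we have $\widehat M=\diag(M,M^\sharp)$ and $P=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Hence $\Qdet\widehat M=\Sdet M$, since the two polynomials have the same square and agree at $M=I$.

Given an orthogonal projection $\Pi$ of $\HH^p$ of corank $d$, and independent standard Gaussian vectors $x_l$, put
\begin{equation}\label{Sprime}
S'=\frac1n\sum_{l=1}^{n-d}\Pi x_lx_l^*\Pi .
\end{equation}
On complex symmetric $q\times q$ matrices let $d\gamma=(n/\pi)^{q(q+1)/2}e^{-n\|W\|^2}dW$, where $dW$ is Euclidean volume.

\begin{lemma}\label{dual}
Let $T$ be of Type I and of order $pq$, and let $A$ be a positive diagonal $q\times q$ matrix. Then
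\begin{multline*}
\E\Qdet(T-S'\otimes I_q)\\=\int e^{n\tr AW}\det(A^{-1}\bar W)^{n-d}\Qdet\big(T-\Pi\otimes A^{1/2}WA^{1/2}\big)\,d\gamma .
\end{multline*}
\end{lemma}

\begin{proof}
Let $\zeta=(\zeta_1,\dots,\zeta_q)$ consist of $q$ columns of $2p$ anticommuting generators. Up to a fixed constant, $\Qdet T$ is the top coefficient of $\exp(\frac12\zeta^{\mathsf T}\mathsf E\psi(T)\zeta)$. The matrix $B_{jk}=\frac12\zeta_j^{\mathsf T}\mathsf E\psi(\Pi)\zeta_k$ is symmetric, with commuting entries. Subtracting $\Pi\otimes W$ from $T$ multiplies the exponential by $e^{-\tr WB}$.

The columns of $\psi(\Pi x_l)$ are $z$ and $\mathsf E^{-1}\bar z$, where $z$ is circular complex Gaussian with covariance $\psi(\Pi)/2$. So subtracting the $l$-th term of $S'\otimes I_q$ multiplies the exponential by $\exp(n^{-1}\sum_jz^*\zeta_j\zeta_j^{\mathsf T}\mathsf Ez)$. The mean of this factor is
$$\det\Big(I-\frac1{2n}\psi(\Pi)\sum_j\zeta_j\zeta_j^{\mathsf T}\mathsf E\Big)^{-1}=\det(I-B/n),$$
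because $\tr(UV)^j=-\tr(VU)^j$ for matrices with odd entries.

Finally, $\int e^{n\tr CW}h(\bar W)\,d\gamma=h(C)$ for a polynomial $h$ and symmetric $C$. Take $C=A-A^{1/2}BA^{1/2}/n$. Then both sides of the lemma correspond to the factor $\det(I-B/n)^{n-d}$.
\end{proof}

Fix $k\ge1$ and $r\in\{1,2\}$ points $\lambda_j$ with $t_j,\eta_j>0$. Let $q=2kr$, and write $\sigma$ also for $\sigma\otimes I_k$. Define
\begin{gather*}
A=\diag(a_jI_{2k}),\quad \mathbf w=\diag(w_jI_{2k}),\quad \bn=\diag(\nu_j\sigma),\quad Z=A+\bn-W,\\
\cE(W)=\|\bar WW-I\|+\|AW+\bar WA-2A\mathbf w\|+\|\bn W-\bar W\bn\| .
\end{gather*}

\begin{lemma}\label{modulus}
For $0\le d,l\le16$ and large $n$, with constants independent of the $\lambda_j$,
\begin{multline*}
\big|e^{-n\|W\|^2+n\tr AW}(\det\bar W)^{n-d}(\Qdet Z)^{p-l}\big|\\
\le C(\det A)^{n-p}\exp\Big(nk\sum_j\varphi_j-cn\min(\cE,\cE^2)\Big).
\end{multline*}
\end{lemma}

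\begin{proof}
Put $\chi(T)=\|T\|^2-q-2\log|\Qdet T|$. This is half the sum of $x-1-\log x$ over the eigenvalues $x$ of $\psi(T^*T)$. So it is at least $c\min(\|T^*T-I\|,\|T^*T-I\|^2)$.

Express the two determinants through $\chi(W)$ and $\chi(Z/\sqrt y)$, and use
\begin{equation}\label{cancel}
-\|W\|^2+\re\tr AW+\tfrac12\|W\|^2+\tfrac12\|Z\|^2=k\sum_jL_j .
\end{equation}
The logarithm of the left side of the lemma is then at most
$$nk\sum_j\varphi_j+(n-p)\log\det A-\tfrac{n-d}2\chi(W)-\tfrac{p-l}2\chi(Z/\sqrt y)+C .$$
It remains to note that
$$Z^*Z-y=(\bar WW-I)-(AW+\bar WA-2A\mathbf w)+(\bn W-\bar W\bn),$$
where the first two terms are scalar and the third has no scalar part.
\end{proof}

With $\mathsf v_k$ from Lemma \ref{vol}, put
$$\cZ_k(\lambda)=\mathsf v_k\Big(\frac p{4\pi t}\Big)^{k(k+1)/4}\Big(\frac y{2N}\Big)^{k(k-1)/4}e^{nk\varphi}.$$
In particular $\cZ_4=\pi p^5y^3e^{4n\varphi}/(24t^2\eta^6)$.

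\begin{lemma}\label{laplace}
Let the $\lambda_j$ lie in a compact subset of $D$, with $|t_1-t_2|$ bounded below if $r=2$. Let $F_j$ be bounded quaternion matrices. Suppose that the $F_j$ and $I-\Pi$ are supported on the first $16$ coordinates. Then, uniformly,
$$\E\prod_j\Sdet(\lambda_j-F_j-S')^k=\fD^{-k^2/2}\prod_j\cZ_k(\lambda_j)\cdot\Big(\prod_j\alpha_j^k+o(1)\Big),$$
where $\fD=1$ if $r=1$, and
$$\alpha_j=t_j^d\,\frac{\Qdet(\widehat\lambda_j-\widehat F_j-a_j\Pi\otimes\Omega_j)}{\Qdet(\widehat\lambda_j-a_jI\otimes\Omega_j)} .$$
\end{lemma}

\begin{proof}
Apply Lemma \ref{dual} to the direct sum of $k$ copies of each $\widehat\lambda_j-\widehat F_j$. Each of the last $p-16$ coordinates contributes $\det A\,\Qdet Z$. The first $16$ contribute a polynomial in $W$ of bounded degree, with bounded coefficients. So Lemma \ref{modulus} applies.

\emph{The set $\mathcal M=\{\cE=0\}$.} Since $a_1\neq a_2$, the second term of $\cE$ controls the off-diagonal block $W_{12}$ as well as $\re W_{jj}-w_j$. The third term then controls the part of $\im W_{jj}$ that commutes with $\sigma$. Using the first term, we see that $\mathcal M$ consists of the block diagonal matrices with
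$$W_{jj}=w_j+im_j\begin{pmatrix}\re U_j&\im U_j\\ \im U_j&-\re U_j\end{pmatrix},\qquad U_j\text{ symmetric unitary},$$
and that
\begin{equation}\label{dist}
\cE(W)\ge c\operatorname{dist}(W,\mathcal M).
\end{equation}
The volume of $\mathcal M$ is $\prod_j(\sqrt2m_j)^{k(k+1)/2}\mathsf v_k$. The real orthogonal block diagonal matrices commuting with $\sigma$ act transitively on $\mathcal M$ and preserve the integrand. So it suffices to expand at $W=\diag(\Omega_j\otimes I_k)$.

\emph{The expansion.} The exponent, divided by $n$, is
$$-\tr W\bar W+\tr AW+\log\det\bar W+y\log\Qdet Z+(y-1)\log\det A .$$
At our point $\det W=1$, $\Qdet Z=y^{kr}$, $\bar W^{-1}=W$ and $Z^{-1}=Z^*/y$. Hence the exponent equals $k\sum\varphi_j$, its derivatives in $W$ and $\bar W$ vanish, and the remaining factor of the integrand is $\prod\alpha_j^k$.

Write the increment as $W^{1/2}YW^{1/2}$, and put $\Xi=AW-I$, which is diagonal with entries $\bar\xi_j,\xi_j$. The second-order term is minus
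$$\|Y\|^2+\frac12\tr\bar Y^2+\frac1{2y}\Big[\tr(\Xi Y)^2-\sum_{j,j'}(\nu_j\cdot\nu_{j'})\tr(\sigma Y_{jj'}\sigma Y_{j'j})\Big].$$
In orthonormal complex coordinates $x$ this has the form $|x|^2+\frac12\bar x^{\mathsf T}\bar x+\frac12x^{\mathsf T}Kx$. A block of $K$ with $I-K$ invertible contributes $\det(I-K)^{-1/2}$. Split each $Y_{jj}$ into four $k\times k$ blocks. The blocks of $K$ are as follows.
\begin{itemize}
\item On the symmetric part of the off-diagonal block of $Y_{jj}$ we have $K=1$, and the form is $2(\re x)^2$. Here $\im x$ is tangent to $\mathcal M$. Each of these $k(k+1)/2$ coordinates contributes $(n/2\pi)^{1/2}$.
\item On its antisymmetric part $1-K=2N_j/y$. There are $k(k-1)/2$ such coordinates.
\item The diagonal blocks of $Y_{jj}$ give $k(k+1)/2$ copies of $K=y^{-1}\left(\begin{smallmatrix}\bar\xi_j^2&-N_j\\-N_j&\xi_j^2\end{smallmatrix}\right)$, with $\det(I-K)=4t_jm_j^2/y$.
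\item The block $Y_{12}$ gives $k^2$ copies each of $y^{-1}\left(\begin{smallmatrix}\bar\xi_1\bar\xi_2&-s\\-s&\xi_1\xi_2\end{smallmatrix}\right)$ and $y^{-1}\left(\begin{smallmatrix}\bar\xi_1\xi_2&s\\s&\xi_1\bar\xi_2\end{smallmatrix}\right)$. Together they contribute $\fD^{-k^2/2}$.
\end{itemize}
The square roots are positive, because the eigenvalues of each block lie in the closed unit disc and are real or conjugate. Lemma \ref{modulus} and \eqref{dist} allow dominated convergence after the normal coordinates are scaled by $n^{-1/2}$. Multiplying the contributions by the volume of $\mathcal M$ gives the formula.
\end{proof}

\section{Proof of Theorem \ref{main}}

The proof has two parts. We first condition on eigenvectors and show that eigenvalues with large overlaps or close neighbours can be discarded. We then bound the second moment of what is left and prove convergence of the mean.

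\subsection{Conditioning and truncation}

\subsubsection{Conditioning}

Suppose that $Sv=\lambda v$ with $|v|=1$ and $\eta>0$. Then $v^*\mu v=0$ and $t=v^*Sv$. Since $Sv\ne0$, we have $t>0$. Put $M=\lambda-S$. If $M$ has corank one, choose a unit vector $u$ with $M^*u=0$, that is, $Su=\bar\lambda u$. Put
$$\Delta=\Sdet(M+uv^*),\qquad J:\HH\to\HH,\quad Jh=u^*hv .$$
Thus $\Delta$ is the product of the nonzero squared singular values of $M$, and $J$ is a real $4\times4$ matrix. Put $\Delta=0$ if the corank is larger. Conjugation by a unit quaternion preserves the law of $S$, so for a single $\lambda$ we may assume $\mu=\eta e_1$.

Let $v$ range over $\HH P^{p-1}$, whose volume is $\pi^{2p-2}/\Gamma(2p)$. The map $(X,v)\mapsto Mv$ is a submersion at its zeros. Indeed, variations of $X$ produce all of $v^\perp$, and the variation $e_1vh$ of $v$ produces the $v$-component $-2\eta h$. Its Jacobian in $(\lambda,v)$ is $\Delta^2|\det J|$. By Lemma \ref{coarea}, almost surely every non-real left eigenvalue is isolated and has corank one, and
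\begin{equation}\label{KR}
\E\sum_{\lambda\in\sigma_l(S)\setminus\R}G=\int\big\langle G\,|\det J|\big\rangle_\lambda\,d\lambda,\qquad \langle G\rangle_\lambda:=\E\int\delta(Mv)\Delta^2G\,dv,
\end{equation}
for $G=G(S,\lambda)\ge0$. By Lemma \ref{milnor},
\begin{equation}\label{crude}
\#\sigma_l(S)\le Cp^4\quad\text{a.s.}
\end{equation}

Write $\rho_n(\lambda)=\langle|\det J|\rangle_\lambda$. We may insert in \eqref{KR} the identity $1=\int\delta(M^*u)\Delta^2du$, where $M^*u$ is regarded as an element of $v^\perp$. The weight becomes $\delta(Mv)\delta(M^*u)\Delta^4|\det J|$. Sums over pairs of left eigenvalues are given by the product of two such weights.

So we consider unit vectors $v_1,\dots,v_d$ and the equations $Sv_i=z_iv_i$ in three cases:
$$(z_i)=(\lambda),\qquad (z_i)=(\bar\lambda,\lambda),\qquad (z_i)=(\bar\lambda_1,\lambda_1,\bar\lambda_2,\lambda_2).$$
Their \emph{overlaps} are $o_{ij}=(v_i^*e_bv_j)_{0\le b\le3}$ for $i<j$, and $o_{ii}=(v_i^*e_bv_i)_{1\le b\le3}$. Let $\mathbf o$ be the vector of all overlaps. Then $\mathbf o=0$ means that the $4d$ vectors $e_bv_i$ are orthonormal. Real orthogonal matrices commute with left scalars, so we may always rotate the $v_i$ into the first $16$ coordinates.

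Put $V=(v_1,\dots,v_d)$, $Y=(z_1v_1,\dots,z_dv_d)$ and $S_0=Y(V^*Y)^{-1}Y^*$. Put also
$$\beta(\lambda)=\frac{y^2t}{4\pi^2\eta^3}\Big(\frac n\pi\Big)^{1/2}e^{-2n\varphi}.$$
For $i<j$, with $a_i,L_i$ the parameters of $z_i$, put $c_b=v_i^*e_bv_j$ and
\begin{gather*}
\kappa=\frac{v_i^*z_jv_j}{a_ia_j},\qquad \kappa'=\frac{v_i^*\bar z_iz_jv_j}{a_ia_j},\\
Q_{ij}=y\sum_{b=1}^3|c_b|^2+(1-y)(|\kappa|^2-|c_0|^2)+(L_i+L_j)|\kappa|^2-2\re\bar\kappa\kappa' .
\end{gather*}

\begin{lemma}\label{weight}
Consider the measure on $(X,V)$ given by the delta factors alone. Given $V$, the matrix $S$ has the law of $S_0+S'$, where $\Pi$ in \eqref{Sprime} projects onto $V^\perp$. For $d=1$ the total mass is $(1+o(1))\beta(\lambda)$, uniformly in $\lambda$. For $d=2,4$, locally uniformly in the $z_i$ and for small $|\mathbf o|$, the overlaps have the measure
$$e^{O(n|\mathbf o|^3+|\mathbf o|+1/n)}\prod_i\beta(z_i)\,\mathsf g(do_{ii})\prod_{i<j}\Big(\frac\pi{2n}\Big)^2\Big(\frac{2p}\pi\Big)^8e^{-2nQ_{ij}}\delta_{ij}\,do_{ij}.$$
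Here $\mathsf g$ is the probability measure proportional to $e^{-p|o_{ii}|^2}$ on the subspace $v_i^*(z_i-\bar z_i)v_i=0$. Also $\delta_{12}=\delta_{34}=1$, and otherwise $\delta_{ij}=\delta(v_i^*(\bar z_i-z_j)v_j)$.
\end{lemma}

\begin{proof}
For independent uniform unit vectors, the Gram matrix $G$ of their $4d$ real components has density proportional to $(\det G)^{(p-4d-1)/2}$ on the set where its diagonal $4\times4$ blocks have trace one. The overlaps are affine coordinates on this set, and
$$\|4G-I\|^2=8\sum_{i<j}|o_{ij}|^2+4\sum_i|o_{ii}|^2 .$$
So, up to the error factor in the lemma, their density is
$$\prod_{i<j}(2p/\pi)^8e^{-2p|o_{ij}|^2}\prod_i(p/\pi)^{9/2}e^{-p|o_{ii}|^2}.$$

The equations split into two groups. The first says that $V^*Y$ is Hermitian. It gives the factors $\delta_{ij}$ and, for each $i$, a factor $\eta_i^{-3}(p/\pi)^{3/2}\mathsf g$. The second prescribes $S$ on the span of $V$. Put $K_0=V^*V$, $K_1=V^*Y$ and $K_2=Y^*Y$. The splitting, together with the passage to an orthonormal basis, contributes $(\det K_0)^{-2(p-d)}$ from the components in $V^\perp$. The other components contribute a smooth function of $K_0$, independent of $n$ and equal to $1$ at $K_0=I$.

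By Lemma \ref{wishart}, the second group has density
$$C_d\,(\det K_1/\det K_0)^{2(n-p)+1}\exp(-2n\re\tr K_1^{-1}K_2),$$
and the conditional law of $S$ is as stated. Expansion to second order in $\mathbf o$ gives the forms $Q_{ij}$. Stirling's formula gives $C_d/C_1^d\sim(\pi/2n)^{d(d-1)}$ and
$$\frac{\pi^{2p-2}}{\Gamma(2p)}\,C_1\,\eta^{-3}\Big(\frac p\pi\Big)^{3/2}t^{2(n-p)+1}e^{-2nL}\sim\beta(\lambda).$$
For $d=1$ the matrices $K_0,K_1,K_2$ do not depend on $v$, and the density of $v^*e_1v$ at $0$ is asymptotic to $(p/\pi)^{3/2}$. This gives the total mass.
\end{proof}

\begin{lemma}\label{local}
Fix $K>0$. Uniformly on compact subsets of $D$,
$$p^{-2}\big\langle|\det J|\,;\,|\mathbf o|\le K/\sqrt n\big\rangle_\lambda\to f_K(\lambda),$$
where $f_K\uparrow f$ as $K\to\infty$. Under the measure on the left, $\sqrt n\,\mathbf o$ has a bounded density on the subspace that carries it. Given $(u,v)$, the law of $S'$ is weighted by $\Delta^4/\E\Delta^4$, and $\E\Delta^4\asymp\cZ_4$.
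\end{lemma}

\begin{proof}
Take $d=2$ and $(v_1,v_2)=(u,v)$. Then $\kappa=c_0+c$ with $c=\eta c_1/t$, and $\kappa'=2t\kappa-Lc_0$. Hence
$$Q_{12}=y(|c_2|^2+|c_3|^2)+4N|\kappa|^2-2(L-1+y)\re\bar\kappa c+\Big(\frac{yt}N-1+y\Big)|c|^2 .$$
The form in $(\kappa,c)$ has determinant $4t-(L+1-y)^2=4tm^2$. So $Q_{12}/y$ is positive definite, and its $4\times4$ matrix in $(c_0,\dots,c_3)$ has determinant $\theta^2$, where $\theta=2\eta m/(ya)$. It follows that $(2p/\pi)^8e^{-2nQ_{12}}do_{12}$ has mass $\theta^{-4}$. After normalization, the rows of $J$ are independent Gaussian vectors with a common covariance. A standard real Gaussian $4\times4$ matrix has mean absolute determinant $3$. So the mean of $|\det J|$ is $3/(16p^2\theta)$.

Next apply Lemma \ref{laplace} with $k=4$ and $F=S_0-uv^*$. By continuity it suffices to compute $\alpha$ at $\mathbf o=0$. Only the span of $v,u,e_1v,e_1u$ matters, and there the denominator is $(ty)^4$. In the eigenbasis of $\sigma$, the matrix in the numerator is
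$$\begin{pmatrix}B&-iam\Pi\\-iam\Pi&B^*\end{pmatrix},\qquad B=\lambda-S_0+uv^*-aw\Pi .$$
We have $Bv=u$, $B^*u=v$, $Bu=2\eta e_1u$ and $B^*v=-2\eta e_1v$. Expand along the rows and columns indexed by $u$ and $v$. This produces $(2\eta)^4$ and leaves an antidiagonal $2\times2$ matrix with entries $-iam$. Thus
$$\alpha=\pm\frac{16\eta^4m^2}{ty^4}.$$
By Lemma \ref{weight}, the limit as $n\to\infty$ and then $K\to\infty$ is
$$p^{-2}\beta^2\Big(\frac\pi{2n}\Big)^2\theta^{-4}\cZ_4\alpha^4\frac3{16p^2\theta}
=\frac{8m^4}{3\pi^2y^4t^2}\cdot\frac{3ya}{32\eta m}=f(\lambda).$$
The remaining assertions follow from the same formulas.
\end{proof}

\subsubsection{Truncation of the overlaps}

With $r=1$ and $k=2$, put
$$I(\lambda)=n^{10}\int(1+\|W\|)^4e^{-cn\min(\cE,\cE^2)}\,dW .$$

\begin{lemma}\label{apriori}
For $t,\eta>0$ and bounded $L$,
\begin{equation}\label{rhobound}
\rho_n(\lambda)\le C\frac{\sqrt n}t\Big(1+\frac1{n\eta^2}\Big)I(\lambda).
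\end{equation}
On compact subsets of $D$ we have $\langle|\det J|\,|\mathbf o|^2\rangle_\lambda\le Cn$. Consequently $p^{-2}\rho_n\to f$ uniformly on such sets.
\end{lemma}

\begin{proof}
The measure $\langle\cdot\rangle_\lambda$ is invariant under the group $U(p)$ of unitary matrices with entries in $\R+\R e_1$. This group preserves $\Delta$, $c_0=u^*v$ and $c_1=u^*e_1v$. Use Lemma \ref{weight} with $d=1$, and rotate so that $v,e_1v$ span the first two coordinates. In the basis $(v,e_1v)$,
$$\lambda-S_0=\begin{pmatrix}0&-2\eta\\0&t-N\end{pmatrix}.$$

For every vector $x$ we have $\Delta|u^*x|^2=\Sdet(M+xv^*)$. Let $x$ run over the orthonormal basis made of $v$, $e_1v$ and the other $p-2$ coordinate vectors. We bound $\E\Sdet(M+xv^*)^2$ by Lemmas \ref{dual} and \ref{modulus}. There are $l=2,2,3$ exceptional coordinates in the three cases. Expanding along the rows and columns indexed by $v$, the modulus of their $\Qdet$ is, respectively,
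$$|\det(t-N-aW)|,\qquad(2\eta)^4,\qquad(2\eta a)^4|\det W_{+-}\det W_{-+}|.$$
The powers of $\det A=a^4$ leave a factor $a^{4-4l}$. Put $B=\sqrt n\,I(\lambda)/(t\eta^3)$. Since $\sum_x|u^*x|^2=1$, Minkowski's inequality gives
\begin{equation}\label{three}
\langle|c_0|^4\rangle\le CB,\qquad\langle|c_1|^4\rangle\le C\eta^4B,\qquad\langle1\rangle\le C(1+n\eta^2)^2B .
\end{equation}

Let $\mathbf o'$ collect the overlaps that involve $e_2$ or $e_3$. Then $|\mathbf o|^2=|c_0|^2+|c_1|^2+|\mathbf o'|^2$. Along a $U(p)$ orbit, $\mathbf o'$ is Lipschitz and changes sign under $e_1I$. By Lemma \ref{conc}, the orbit average of $|\mathbf o'|^{2j}$ is $O(n^{-j})$. Hadamard's inequality gives $|\det J|\le|c_0||c_1||\mathbf o'|^2$. Hence
$$\rho_n\le Cn^{-1}\langle1\rangle^{1/2}\langle|c_0|^4\rangle^{1/4}\langle|c_1|^4\rangle^{1/4},$$
which gives \eqref{rhobound}.

On compact subsets of $D$, \eqref{dist} gives $I\le Cn^{3/2}$, because $\mathcal M$ has codimension $17$. So $B\le Cn^2$. With $|c|^2=|c_0|^2+|c_1|^2$, \eqref{three} yields
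$$\langle|\det J||\mathbf o|^2\rangle\le C\big\langle n^{-1}|c|^4+n^{-2}|c|^2\big\rangle\le Cn .$$
Thus the set $|\mathbf o|>K/\sqrt n$ contributes at most $C/K^2$ to $p^{-2}\rho_n$. Now apply Lemma \ref{local}.
\end{proof}

\subsubsection{Removal of close pairs}

Call a non-real left eigenvalue \emph{$(K,\epsilon)$-good} if the overlaps of its pair $(u,v)$ satisfy $|\mathbf o|\le K/\sqrt n$ and no other left eigenvalue lies within distance $\epsilon/\sqrt n$ of it.

\begin{lemma}\label{good}
For every compact $\cK\subset D$,
$$\lim_{K\to\infty}\lim_{\epsilon\to0}\limsup_n\,p^{-2}\,\E\,\#\{\lambda\in\sigma_l(S)\cap\cK:\lambda\text{ is not $(K,\epsilon)$-good}\}=0 .$$
\end{lemma}

\begin{proof}
By Lemma \ref{apriori} we may fix $K$ and condition on $(u,v)$ with $|\mathbf o|\le K/\sqrt n$. For $h=\sum h_be_b$ with $h_b\in\C$, put
$$\ell(h)=\frac2a\Big((a-w)h_0+\sum_{b=1}^3(\nu\cdot e_b)h_b\Big),\qquad F(h)=\frac{n^2}\Delta e^{-\sqrt n\,\ell(h)}\Sdet\Big(M+\frac h{\sqrt n}\Big).$$
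We claim that
\begin{equation}\label{Fbound}
\E\Delta^4|F(h)|^4\le C_K\cZ_4\qquad(|h|\le1).
\end{equation}

Let $h'=\sum\bar h_be_b$, and let $H$ be the direct sum of two copies each of $\widehat h$ and $\widehat{h'}$. Then $\E|\Sdet(M+h/\sqrt n)|^4$ is given by Lemma \ref{dual} with $k=4$, where $Z$ is replaced by $Z+H/(a\sqrt n)$. In \eqref{cancel} this adds $\re(Z,H)/(a\sqrt n)+O(1/n)$, where $(\cdot,\cdot)$ is the inner product of $\|\cdot\|$. The scalar part of $H$ commutes with $\sigma$, so it is orthogonal to $W-w$ for $W\in\mathcal M$. By \eqref{dist},
$$\re(Z,H)/a=4\re\ell(h)+O(\cE).$$
Also $Z^*Z$ changes by $O((1+\|W\|)/\sqrt n)$. Hence Lemma \ref{modulus} remains valid, with a smaller $c$ and an extra factor $e^{4\sqrt n\re\ell(h)}$.

Now consider the block of the first $16$ coordinates. When $h=0$, its eight quaternion columns $(v,+),(u,-)$ and its eight rows $(u,+),(v,-)$ vanish. For $|h|\le1$ their entries are $O(n^{-1/2})$. At their intersections the entries are $O(K/n)$, since $u^*e_bv=O(K/\sqrt n)$. So the $\Qdet$ of this block is at most $C_Kn^{-8}(1+\|W\|)^C$ in modulus. Integrating with \eqref{dist} proves \eqref{Fbound}.

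The function $F$ is entire. By the mean value inequality, $F_*=\sup_{|h|\le1/2}|F|$ has a bounded fourth moment under the weight $\Delta^4/\E\Delta^4$. For $h\in\HH$, a Schur complement gives $\Sdet(M+h)=\Delta|Jh|^2+O(|h|^3)$. So by Cauchy's estimates
$$|F(h)|\ge n|Jh|^2-CF_*|h|^3\qquad(h\in\HH,\ |h|\le1/4).$$
Thus a second left eigenvalue within distance $\epsilon/\sqrt n$ forces $s_{\min}(\sqrt nJ)^2\le CF_*\epsilon$. By Lemma \ref{local}, the measure of this event tends to $0$ with $\epsilon$, uniformly in large $n$.
\end{proof}

\subsection{Completion of the proof}

\subsubsection{Random part}

Fix $K$, $\delta>0$, and a compact set $\cK\subset D$ that is stable under $\lambda\mapsto\bar\lambda$. For two left eigenvalues, we call $o_{13},o_{14},o_{23},o_{24}$ their \emph{cross overlaps}.

\begin{lemma}\label{pairs}
There is $\epsilon'>0$ with the following property. Consider the pairs of left eigenvalues $\lambda_1,\lambda_2\in\cK$ with $|t_1-t_2|\ge\delta$, whose own overlaps are at most $K/\sqrt n$ and whose cross overlaps are at most $\epsilon'$. Their intensity is at most $p^4(f(\lambda_1)f(\lambda_2)+o(1))$, uniformly.
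\end{lemma}

\begin{proof}
Use Lemma \ref{weight} with $d=4$, and Lemma \ref{laplace} with $r=2$ and $k=4$. Compared with the product of two one-point formulas there are three new factors. The first is $\fD^{-8}$, from Lemma \ref{laplace}. We compute the other two.

\textbf{(1) The amplitudes.} At $\mathbf o=0$, the ratio $\alpha_1$ is its one-point value times one factor for each of $v_3,v_4$. Take $x=v_4$ and put $\Lambda=a_2+\nu_2$. On the span of the $e_bx$ we have $S_0=(\Lambda x)(\Lambda x)^*$. So the factor is
$$\pm t_1\Sdet\Big(I+Z^{-1}\big[xx^*\otimes\Omega_1-a_1^{-1}(\Lambda x)(\Lambda x)^*\otimes I_2\big]\Big)^{1/2},$$
where $Z^{-1}=(a_1-\bar\Omega_1-\nu_1\sigma)/y$. Apply $\det(I+UU')=\det(I+U'U)$ with $U=(x,\Lambda x)$, and use $x^*hx=\re h$. Absorb $t_1$ by multiplying the second block row by $a_1\Omega_1$. With $\Xi=\diag(\bar\xi_1,\xi_1)$, the factor becomes
$$\pm y^{-4}\det\begin{pmatrix}y+\Xi&a_2\Xi+s\Omega_1\sigma\\-a_2\Xi+s\Omega_1\sigma&y+(y-L_2)\Xi\end{pmatrix}.$$
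Put
$$B=\begin{pmatrix}y+\xi_1&a_2\xi_1\\-a_2\xi_1&y+(y-L_2)\xi_1\end{pmatrix},\qquad B'=\begin{pmatrix}\bar B_{22}&\bar B_{21}\\ \bar B_{12}&\bar B_{11}\end{pmatrix}.$$
After reordering, the last determinant is $\det(BB'-s^2)$. By \eqref{xi},
$$\det B=(y-\xi_1\xi_2)(y-\xi_1\bar\xi_2),\qquad \tr BB'=|y-\xi_1\xi_2|^2+|y-\xi_1\bar\xi_2|^2 .$$
So the factor is $\pm\fD$. The same holds for $v_3$, and with the two points exchanged. Hence $\alpha_1^4\alpha_2^4$ gains the factor $\fD^{16}$.

\textbf{(2) The cross overlaps.} Take the pair of vectors with eigenvalues $\lambda_1,\lambda_2$. The other three cross pairs differ from it only in the signs of $\nu_1,\nu_2$. The integral over $o_{ij}$ is a product of four equal integrals, one for each real component. So let $c_0\in\R$ and $\vec c=(c_1,c_2,c_3)\in\R^3$. Treat $\kappa$ as a free variable, and write the constraint as $\int\delta(l_1)\delta(l_2)\,d\kappa$, where
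$$l_1=a_1\kappa-a_2c_0-\nu_2\cdot\vec c,\qquad l_2=a_2\kappa-a_1c_0+\nu_1\cdot\vec c .$$
On the subspace $l_1=l_2=0$ we have
$$\kappa'=(t_1+t_2)\kappa-(a_1a_2-s)c_0-(\nu_1\times\nu_2)\cdot\vec c .$$
Insert this in $Q_{ij}$, and let $\mathsf H$ be the $7\times7$ matrix of the form $Q_{ij}+2\tau_1l_1+2\tau_2l_2$. Eliminating $\vec c$, we find that $y^{-3}\det\mathsf H$ equals
$$\det\begin{pmatrix}
1-y+N_1+N_2-t_1-t_2-s_\perp/y&a_1a_2-s&a_1&a_2\\
a_1a_2-s&y-1&-a_2&-a_1\\
a_1&-a_2&-N_2/y&s/y\\
a_2&-a_1&s/y&-N_1/y\end{pmatrix}.$$
On expansion the terms odd in $s$ cancel. With $s^2=N_1N_2-s_\perp$ we get
$$\det\mathsf H=s_\perp^2+ys_\perp R_1+y^2R_0,$$
where
\begin{align*}
R_1&=4y-2N_1-2N_2-(L_1-1-y)(L_2-1-y),\\
R_0&=y(t_1-t_2)^2+(y-1)(t_1-t_2)(N_1-N_2)+(L_1-L_2)(t_2N_1-t_1N_2).
\end{align*}
By \eqref{xi}, $R_1=|\xi_1-\xi_2|^2+|\xi_1-\bar\xi_2|^2$. Also $R_0$ is the resultant of the two polynomials $z^2-(L_j-1-y)z+y-N_j$, which is $|\xi_1-\xi_2|^2|\xi_1-\bar\xi_2|^2$. Therefore
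$$\det\mathsf H=y^4\fD .$$

This also shows that $Q_{ij}$ is positive definite on $l_1=l_2=0$. Indeed, by \eqref{xi} a point $\lambda_j$ is determined by the direction of $\nu_j$ and by $\xi_j$ in the half disc $\{|\xi|^2\le y,\ \im\xi<0\}$. Move $\xi_1,\xi_2$ to the boundary arc, keeping them distinct. Along the way $\fD>0$, so the restricted form stays nondegenerate. At the end $\nu_1=\nu_2=0$ and $a_1\neq a_2$. The constraints then read $\kappa=c_0=0$, and the form is $y|\vec c|^2$.

Each real component therefore contributes
$$\Big(\frac\pi{2n}\Big)^{1/2}\Big(\frac{2p}\pi\Big)^2\Big(\frac\pi{2n}\Big)^{3/2}(\det\mathsf H)^{-1/2}=\fD^{-1/2}.$$
Four components of four pairs give $\fD^{-8}$.

\textbf{(3) Conclusion.} Choose $\epsilon'$ so small that the positive forms $Q_{ij}$ absorb the error $O(n|\mathbf o|^3)$. The $\alpha_j$ are bounded and continuous in $V$. After scaling $\mathbf o$ by $\sqrt n$, dominated convergence shows that the intensity divided by $p^4$ tends uniformly to
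$$f_K(\lambda_1)f_K(\lambda_2)\,\fD^{-8}\,\fD^{16}\,\fD^{-8}\le f(\lambda_1)f(\lambda_2).\qedhere$$
\end{proof}

\begin{lemma}\label{deloc}
Fix $\epsilon'>0$. Let $\lambda_1\in\cK$, let $(u,v)$ have $|\mathbf o|\le K/\sqrt n$, and let $S=S_0+S'$ as in Lemma \ref{weight} with $d=2$. For large $n$, uniformly in these data, the following holds with probability at least $1-e^{-cn}$. If $\lambda\in\cK$, $|t-t_1|\ge\delta$, $Sx=\lambda x$ and $|x|=1$, then all $|v^*e_bx|$ and $|u^*e_bx|$ are at most $\epsilon'/4$.
\end{lemma}

\begin{proof}
We use the standard leave-one-out argument (cf.\ \cite{BS}). Fix $\lambda$ and $\tau\in(0,1)$, and put
$$R=(\widehat\lambda-S\otimes I_2-i\tau P)^{-1}.$$
Since $P(\widehat\lambda-S\otimes I_2)$ is Hermitian, $R$ has operator norm at most $1/\tau$. In the eigenbasis of $\sigma$, with $M=\lambda-S$,
\begin{equation}\label{R}
R=\begin{pmatrix}M^*(MM^*+\tau^2)^{-1}&i\tau(M^*M+\tau^2)^{-1}\\ i\tau(MM^*+\tau^2)^{-1}&M(M^*M+\tau^2)^{-1}\end{pmatrix}.
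\end{equation}
Let $\Sigma\in M_2(\C)$ be the scalar part of $n^{-1}\sum_{j\le p}\E R_{jj}$. By \eqref{R}, $\Sigma=g_1+ig_2P$ with $g_1$ real and $g_2>0$. So $W'=(I-\Sigma)^{-1}$ equals $\diag(\omega',\bar\omega')$ in the original basis, with $\im\omega'>0$.

Let $R_l$ be $R$ with the $l$-th term of $S'$ removed, and put $\mathbf x=\Pi x_l\otimes I_2$. Then
$$R\mathbf x=R_l\mathbf xB_l,\qquad B_l=(I-\mathbf x^*R_l\mathbf x/n)^{-1}=I+\mathbf x^*R\mathbf x/n .$$
A standard Gaussian quaternion $\zeta$ satisfies $\E\bar\zeta h\zeta=\re h$. Also $R-R_l$ and $I-\Pi$ have bounded rank. So Lemma \ref{conc} gives $\mathbf x^*R_l\mathbf x/n-\Sigma\to0$ in every $L^j$. It follows that $W'$ is bounded for fixed $\tau$, and that $B_l-W'\to0$ in every $L^j$.

Inner products of a fixed unit vector with $\mathbf x$, $R_l\mathbf x$ or $R_l^*\mathbf x$ have bounded moments. Summing over $l$, we get $\E R(S'\otimes I_2)=(\E R)(\Pi\otimes W')+o(1)$ in operator norm. Hence
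\begin{equation}\label{ER}
\E R=\big(\widehat\lambda-S_0\otimes I_2-\Pi\otimes W'-i\tau P\big)^{-1}+o(1),
\end{equation}
where the inverse again has norm at most $1/\tau$. Taking the normalized trace gives
$$\frac1{\omega'}=1-\frac{y(t-\bar z)}{|t-z|^2+\eta^2}+o(1),\qquad z=\omega'+i\tau .$$

Let $n\to\infty$ and then $\tau\to0$, along subsequences on which all parameters converge. The equation keeps $\omega'$ away from $0$ and $\infty$. Its imaginary part for $\tau>0$ shows that in the limit
$$\vartheta:=\frac{y|\omega'|^2}{|t-\omega'|^2+\eta^2}\le1 .$$
The equation itself becomes $|\omega'|^2-\vartheta t=(1-\vartheta)\bar\omega'$. If $\vartheta<1$, then $\omega'$ is real, and the last two relations give
$$2aw=\omega'+\frac{t+(1-\vartheta)N}{\omega'} .$$
This contradicts $|w|<1$. So $\vartheta=1$, and the same relations give $\omega'=a\omega$.

On the first $16$ coordinates, the matrix inverted in \eqref{ER} therefore tends to $\widehat\lambda-S_0\otimes I_2-a\Pi\otimes\Omega$ with $\mathbf o=0$. This is invertible by step (1) of Lemma \ref{pairs}, because $\fD>0$. So for each small $\tau$ and all large $n$, this block of $\E R$ is bounded by a constant independent of $\tau$ and of the data. By Lemma \ref{conc} the same is true of $R$, with probability $1-e^{-cn}$, simultaneously for $\lambda$ in a finite $\tau$-net.

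A unit eigenvector $x$ as in the lemma satisfies $|Mx|\le\tau$ at some point of the net. For a unit vector $x'$ supported on the first $16$ coordinates, the Cauchy--Schwarz inequality and \eqref{R} give
$$|x'^*x|^2\le2\tau^2\,x'^*(M^*M+\tau^2)^{-1}x'\le C\tau .$$
Now take $\tau$ small.
\end{proof}

Let $g\ge0$ be continuous and supported in $\cK$. Let $Y'_n$ be $p^{-2}$ times the sum of $g$ over the $(K,\epsilon)$-good left eigenvalues. We claim that
\begin{equation}\label{second}
\limsup_n\E(Y_n')^2\le\Big(\int gf\Big)^2 .
\end{equation}
Good eigenvalues are $\epsilon/\sqrt n$ apart in $\R^4$. So $\cK$ contains at most $C_\epsilon n^2$ of them, and for large $n$ a slab $|t-t_1|\le\delta$ in $\cK$ contains at most $C_\epsilon\delta n^2$. We split the ordered pairs of good eigenvalues into three classes.

The pairs with $|t_1-t_2|<\delta$ contribute at most $C_\epsilon\delta$. The other pairs with cross overlaps at most $\epsilon'$ contribute at most $(\int gf)^2+o(1)$, by Lemma \ref{pairs}.

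For the remaining pairs, the event of Lemma \ref{deloc} fails at $\lambda_1$, with $\lambda=\lambda_2$ or $\bar\lambda_2$. Under the weight $\Delta^4/\E\Delta^4$, this has probability at most
$$e^{-cn/2}(\E\Delta^8)^{1/2}/\E\Delta^4\le n^Ce^{-cn/2},$$
by Lemma \ref{laplace} with $k=8$. By \eqref{KR}, the mean number of such $\lambda_1$ is $o(1)$, and each has at most $C_\epsilon n^2$ partners. Letting $\delta\to0$ proves \eqref{second}.

\subsubsection{Mean convergence}

We still have to control the real axis, the boundary and exterior of $D$, and small $t$.

\begin{lemma}\label{mean}
For $0<c_*<C_*$, we have $p^{-2}\rho_n\to f$ in $L^1(\{c_*\le L\le C_*\})$.
\end{lemma}

\begin{proof}
Lemma \ref{apriori} gives pointwise convergence in $D$. If $|w|>1$, then $\cE$ is bounded below, so $\rho_n\to0$ by \eqref{rhobound}. It remains to prove uniform integrability.

Let $\mathcal V(\varepsilon)$ be the volume of $\{\cE\le\varepsilon\}$. A bound $\mathcal V(\varepsilon)\le C'\varepsilon^j$ for $\varepsilon\le1$ gives $I\le CC'n^{10-j/2}+Ce^{-cn}$.

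Write a real symmetric $4\times4$ matrix as $R=R_c+R_a$, where $R_c$ commutes and $R_a$ anticommutes with $\sigma$. These parts have dimensions $4$ and $6$. Identify $R_c$ with a $2\times2$ complex Hermitian matrix, that is, with a point $(h_0,\vec h)\in\R\times\R^3$. Identify $R_a$ with a complex symmetric matrix $Y$, so that $R_a^2$ corresponds to $YY^*$. By Lemma \ref{vol},
\begin{equation}\label{takagi}
\operatorname{vol}\{R_a:\|R_a^2-(h_0,\vec h)\|\le C\varepsilon\}\le\frac{C\varepsilon^4}{\varepsilon+|\vec h|}.
\end{equation}

\textbf{(1) The range $t\ge t_0>0$.} Put $m^2=1-w^2$, of either sign, and $R=\im W$. If $\cE\le\varepsilon$, then $\re W$ lies in a set of volume $C\varepsilon^{10}$, and
$$\|R^2-m^2\|\le C\varepsilon,\qquad\|R_c\|\le C\varepsilon/\eta .$$
We claim that the volume $\mathcal V'$ of such $R$ satisfies
\begin{equation}\label{Vprime}
\mathcal V'\le C\varepsilon^5,\qquad\mathcal V'\le C\varepsilon^7\eta^{-1}\max(\eta,|m|)^{-3}.
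\end{equation}
The commuting part of $R^2$ is $R_a^2+R_c^2$. So \eqref{takagi} gives $\mathcal V'\le C\varepsilon^3(\varepsilon/\eta)^4$. This proves the second bound when $|m|\le\eta$.

If $|m|^2\le C_1\varepsilon$, with $C_1$ large, then $\|R\|\le C\sqrt\varepsilon$. This gives the first bound, and also $\mathcal V'\le C\varepsilon^3(\varepsilon/\eta)\varepsilon^{3/2}\le C\varepsilon^7\eta^{-1}|m|^{-3}$.

Otherwise the set is empty or $m^2>C_1\varepsilon$. Then $R$ is within $C\varepsilon/m$ of $mR'$, where $R'$ is a symmetric involution. The involutions form compact manifolds of dimension at most $4$, so $\mathcal V'\le Cm^4(\varepsilon/m)^6\le C\varepsilon^5$. Now let $m\ge\eta$. The manifolds of dimension at most $3$ contribute $Cm^3(\varepsilon/m)^7$. Identify $\R^4$ with $\HH$ so that $i\sigma$ is left multiplication by $e_1$. The four-dimensional manifold consists of the maps $h\mapsto\zeta h\zeta'$ with $\zeta,\zeta'$ imaginary unit quaternions, and on it $\|R'_c\|=2|\zeta\cdot e_1|$. We need $\|R_c'\|\le C\varepsilon/(\eta m)$, so it contributes $Cm^4(\varepsilon/\eta m)(\varepsilon/m)^6$. This proves \eqref{Vprime}.

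By \eqref{rhobound} and \eqref{Vprime},
$$p^{-2}\rho_n\le C\eta^{-1}\max(\eta,|m|)^{-3}+C\eta^{-2}.$$
With $t_\pm=(1\pm\sqrt y)^2$ we have $|(t-t_-)(t-t_+)|\le C(|m|^2+\eta^2)$. Hence
$$p^{-2}\rho_n\le C\eta^{-5/2}|(t-t_-)(t-t_+)|^{-3/4}.$$
Since $d\lambda=4\pi\eta^2d\eta\,dt$, the right side is bounded in $L^{11/10}$.

\textbf{(2) The range $t\le t_0\le c_*/2$.} Here $N\asymp1$. If $\cE\le\varepsilon$, then $(\re W)_a$ and $(\im W)_c$ are $O(\varepsilon)$, which accounts for a volume $C\varepsilon^{10}$. The matrix $H=(\re W)_c=(h_0,\vec h)$ is bounded, and
$$|ah_0-aw|\le C\varepsilon,\qquad|\vec h|\le C\varepsilon/a,\qquad\|(\im W)_a^2+H^2-I\|\le C\varepsilon .$$
By \eqref{takagi}, the last condition leaves a volume at most $C\varepsilon^{7/2}(|h_0||\vec h|)^{-1/2}$ for $(\im W)_a$. Since $2aw=t+N+1-y$, the first condition confines $N$ to an interval of length $C\varepsilon$. So
$$\int\mathcal V(\varepsilon)\,dN\le C\varepsilon^{29/2}\min(1,\varepsilon/a)^{5/2}\le C\min\big(\varepsilon^{17}a^{-5/2},\,\varepsilon^{15}a^{-1/2}\big).$$
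Now $d\lambda=4\pi a^4\sqrt N\,da\,dN$. By \eqref{rhobound}, the integral of $\rho_n$ over this range is at most
$$C\sqrt n\iint(a^2+n^{-1})\,I\,dN\,da\le Cn^2\int_0^{\sqrt{t_0}}a^{-1/2}da\le Cn^2t_0^{1/4},$$
with $C$ independent of $t_0$. Letting $t_0\to0$ finishes the proof.
\end{proof}

\subsubsection{Completion of the proof of Theorem \ref{main}}

Finiteness is \eqref{crude}. Put $Y_n=p^{-2}\sum_{\lambda\in\sigma_l(S)}g(\lambda)$.

First let $g\ge0$ have compact support in $D$, and put $\bar g=\int gf$. Lemma \ref{apriori} gives $\E Y_n\to\bar g$. By \eqref{second},
$$\limsup_n\E(Y'_n-\bar g)^2\le2\bar g\,\limsup_n\E(Y_n-Y_n').$$
By Lemma \ref{good}, $\limsup_n\E(Y_n-Y_n')$ can be made arbitrarily small. Since $Y_n\ge Y'_n$, we get $Y_n\to\bar g$ in $L^1$. By linearity this holds for all $g\in C_c(D)$.

Now let $g$ be as in the theorem. The at most $p$ real left eigenvalues are negligible. For a non-real one, $L=|Sv|^2/v^*Sv$ lies between the extreme nonzero right eigenvalues of $S$. By Lemma \ref{conc} and \eqref{crude}, we may discard those with $L>C_*$ and, if $y\neq1$, those with $L<c_*$. If $y=1$, then $g$ vanishes on $\{L<c_*\}$ for small $c_*$, because $|\lambda|\le L$. By Lemma \ref{mean}, the remaining eigenvalues outside a large compact subset of $D$ have mean number at most an arbitrarily small multiple of $p^2$. This proves the first limit.

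It remains to compute $\int f$. At fixed $t$ we have $dw=\eta\,d\eta/a^3$. So
$$\int f\,d\lambda=\frac1{\pi y^3}\int_{-1}^1(1-w^2)^{3/2}\,\big|\{t>0:t+1-y<2w\sqrt t\}\big|\,dw .$$
For $y\le1$ the set is empty unless $w>\sqrt{1-y}$, and then its length is $4w\sqrt{w^2-1+y}$. This gives
$$\int f\,d\lambda=\frac2{\pi y^3}\int_0^yx^{3/2}\sqrt{y-x}\,dx=\frac18 .$$
For $y>1$ the length is $(w+\sqrt{w^2+y-1})^2$, whose even part is $2w^2+y-1$. This gives $(3y-2)/(8y^3)$. The statements on the number of left eigenvalues and on their empirical distribution follow by taking $g=1$ and dividing. \qed

\section{Appendix}

The following standard results were used above.

\begin{lemma}[Coarea formula and Sard's theorem, \cite{Fe}]\label{coarea}
Let $F(X,x)$ be smooth and a submersion on its zero set. Let $\delta(F)\,dX\,dx$ be surface measure on that set divided by the normal Jacobian. Integrals against this measure may be computed by iterated integration wherever the corresponding projection is a submersion, and $\delta(BF)=|\det B|^{-1}\delta(F)$ for invertible $B$. If $F$ and $x$ have the same dimension, then for almost every $X$ all zeros of $F(X,\cdot)$ are nondegenerate, and for $G\ge0$
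$$\int\sum_{x:F(X,x)=0}G\,dX=\iint\delta(F)\,|\det\partial_xF|\,G\,dX\,dx .$$
\end{lemma}

\begin{lemma}[Wishart decomposition; see \cite{Fo}, Chapter 3]\label{wishart}
Let $V$ have $d$ orthonormal columns. Let $A=V^*S_nV$, and let $B$ be the component of $S_nV$ in $V^\perp$. With respect to Lebesgue measure on their independent entries, $(A,B)$ has density
$$C_d(\det A)^{2(n-p)+1}\exp\big(-2n\re\tr(A+A^{-1}B^*B)\big).$$
Here $\det A$ is the product of the $d$ eigenvalues of $A$, and
$$C_d=\frac{(2n)^{2nd}(2n/\pi)^{2d(p-d)}}{\pi^{d(d-1)}\prod_{j=0}^{d-1}\Gamma(2n-2j)} .$$
The matrix $S_n-S_nVA^{-1}V^*S_n$ is independent of $(A,B)$ and has the law \eqref{Sprime}.
\end{lemma}

This follows from the quaternion Wishart density of $A$ by conditioning on $V^*X_n$.

\begin{lemma}[Concentration]\label{conc}
\emph{(a)} A $1$-Lipschitz function of $X_n/\sqrt n$, or of a Haar matrix in $U(p)$, deviates from its mean by more than $x$ with probability at most $Ce^{-cnx^2}$.

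\emph{(b)} For a standard Gaussian vector $x$ and a matrix $B$ of bounded operator norm, $x^*Bx-\E x^*Bx$ is $O(\sqrt n)$ in every $L^j$.

\emph{(c)} With probability at least $1-e^{-cn}$, the nonzero right eigenvalues of $S_n$ are at most $C$ and, if $y\neq1$, at least $c$.
\end{lemma}

For (a) see \cite{AGZ,Me}, and for (b) see \cite{BS}. We apply (a) to resolvent entries on the convex set where $X_n/\sqrt n$ has bounded operator norm, and they are Lipschitz there. Part (c) is the usual net argument. For the lower bound with $y<1$, each unit vector $x$ has $\mathbb P(|X_n^*x|\le\varepsilon\sqrt n)\le(C\varepsilon)^{4n}$, while the net has at most $(C/\varepsilon)^{4p}$ points. For $y>1$ exchange $p$ and $n$.

\begin{lemma}[Milnor \cite{Mi}]\label{milnor}
The zero set in $\R^4$ of a real polynomial of degree $j$ has at most $j(2j-1)^3$ connected components.
\end{lemma}

\begin{lemma}[Classical Jacobians; see \cite{Fo}, Chapters 2--4]\label{vol}
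In the Hilbert--Schmidt metric, the symmetric unitary $k\times k$ matrices have volume
$$\mathsf v_k=(2\pi)^{k(k+3)/4}\Big/\prod_{j=1}^{k-1}\Gamma(1+j/2).$$
In particular $\mathsf v_4=2^{10}\pi^6/3$. The map $Y\mapsto YY^*$ sends Lebesgue measure on complex symmetric $2\times2$ matrices to the measure on positive Hermitian matrices with density $C/|x_1-x_2|$, where $x_1,x_2$ are the eigenvalues.
\end{lemma}

\begin{thebibliography}{99}
\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.
\bibitem{BS} Z. D. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.
\bibitem{BC} F. Benaych-Georges and F. Chapon, Random right eigenvalues of Gaussian quaternionic matrices, arXiv:1104.4455.
\bibitem{BKL} P. Breiding, K. Kozhasov and A. Lerario, Random spectrahedra, arXiv:1711.08253.
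\bibitem{BH} E. Br\'ezin and S. Hikami, Characteristic polynomials of real symmetric random matrices, \emph{Comm. Math. Phys.} 223 (2001).
\bibitem{EKS} A. Edelman, E. Kostlan and M. Shub, How many eigenvalues of a random matrix are real?, \emph{J. Amer. Math. Soc.} 7 (1994).
\bibitem{Ef} K. Efetov, \emph{Supersymmetry in Disorder and Chaos}, Cambridge University Press, 1997.
\bibitem{Fe} H. Federer, \emph{Geometric Measure Theory}, Springer, 1969.
\bibitem{Fo} P. J. Forrester, \emph{Log-Gases and Random Matrices}, Princeton University Press, 2010.
\bibitem{FR} P. J. Forrester and E. M. Rains, Matrix averages relating to Ginibre ensembles, \emph{J. Phys. A} 42 (2009).
\bibitem{Fy} Y. V. Fyodorov, Kac--Rice inspired approach to non-Hermitian random matrices, arXiv:2506.21058.
\bibitem{HS} L. Huang and W. So, On left eigenvalues of a quaternionic matrix, \emph{Linear Algebra Appl.} 323 (2001).
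\bibitem{LBH} H. Li, Z. D. Bai and J. Hu, Convergence of empirical spectral distributions of large dimensional quaternion sample covariance matrices, arXiv preprint, October 2013.
\bibitem{MP1} E. Mac\'ias-Virg\'os and M. J. Pereira-S\'aez, A topological approach to left eigenvalues of quaternionic matrices, arXiv:1210.3009.
\bibitem{MPT} E. Mac\'ias-Virg\'os, M. J. Pereira-S\'aez and A. D. Tarr\'io-Tobar, Rayleigh quotient and left eigenvalues of quaternionic matrices, arXiv:2012.03621.
\bibitem{MP} V. A. Mar\v cenko and L. A. Pastur, Distribution of eigenvalues for some sets of random matrices, \emph{Math. USSR-Sb.} 1 (1967).
\bibitem{Me} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.
\bibitem{Mi} J. Milnor, On the Betti numbers of real varieties, \emph{Proc. Amer. Math. Soc.} 15 (1964).
\bibitem{NS} F. Nazarov and M. Sodin, On the number of nodal domains of random spherical harmonics, \emph{Amer. J. Math.} 131 (2009).
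\bibitem{Se} M. Sebek, Computing left eigenvalues of quaternion matrices, arXiv:2603.00018.
\bibitem{Su} E. Subag, The complexity of spherical $p$-spin models: a second moment approach, \emph{Ann. Probab.} 45 (2017).
\bibitem{WA} M. Wilkinson and E. J. Austin, Densities of degeneracies and near-degeneracies, \emph{Phys. Rev. A} 47 (1993).
\bibitem{Wo} R. M. W. Wood, Quaternionic eigenvalues, \emph{Bull. London Math. Soc.} 17 (1985).
\bibitem{Zh} F. Zhang, Quaternions and matrices of quaternions, \emph{Linear Algebra Appl.} 251 (1997).
\end{thebibliography}

\end{document}
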